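# Discrete Gaussian Mechanism as Exact Post-Processing of the Gaussian Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the discrete Gaussian mechanism is itself a randomized rounding of the continuous Gaussian mechanism, and we determine how much Gaussian noise it contains. In every dimension and for every scale $s\ge2$, it is an exact post-processing of the Gaussian mechanism with variance $\frac34s^2-\frac1{15}$, but not of the one with variance $\frac34s^2$. As $s\to\infty$, the threshold is
$$\frac34s^2-\frac{\ln(2+\sqrt3)}{8\pi^2}+o(1).$$
If the rounding only has to work for $n$ input values, the variance lost is $\Theta(\min\{n,s^2\})$. As an application, we find the optimal rate of private randomness for producing exactly discrete Gaussian outputs from the Gaussian mechanism and public randomness. The rate is below one bit per coordinate and tends to one bit at the threshold.

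## 1 Introduction

Much of the theory of private learning is written for Gaussian noise, while secure implementations must release discrete values. There are two ways to reconcile these needs. The discrete Gaussian mechanism of Canonne, Kamath, and Steinke (2020) changes the noise distribution, and so needs its own privacy analysis. The dithered Gaussian mechanism of Kalinin and Pagh (2026) rounds the output of the Gaussian mechanism. It therefore inherits every Gaussian privacy analysis, and it needs only a constant number of private random bits per coordinate.

Kalinin and Pagh present these two properties as advantages over the discrete Gaussian. We ask whether the discrete Gaussian has them too. *Is there a way to round $x+\mathcal N(0,\sigma^2)$, without knowing the integer $x$, so that the result is exactly a discrete Gaussian of scale $s$ centered at $x$?*

Ordinary rounding adds variance about $1/12$, and approximate conversions from lattice cryptography also lose very little. One might therefore expect that $\sigma^2=s^2-O(1)$ is possible. One might instead expect that the infinitely many exact constraints cannot be met at all. Both expectations are wrong.

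**Our contributions.** We prove that an exact rounding exists and costs one quarter of the variance, and we locate the threshold up to an additive $o(1)$ (Theorem 1). Consequently, every guarantee for the Gaussian mechanism with $\sigma\approx0.866s$ that survives post-processing holds for the discrete Gaussian mechanism, with no error term. We then show how the cost builds up with the number of possible inputs (Theorem 5). Next, we determine the optimal rate of private randomness (Theorem 6). Finally, we show that infinitely divisible integer noise, such as Skellam noise, must lose much more than a quarter (Proposition 7).

### 1.1 Related work

**From continuous to discrete Gaussians.** The closest earlier result is the convolution theorem of Peikert (2010); see also Genise et al. (2020). It rounds $y$ to a discrete Gaussian centered at $y$ with scale $r$, where $r^2=s^2-\sigma^2$. The resulting probabilities are correct up to a relative error $O(e^{-2\pi^2r^2})$. We start from this rule and remove the error. Because the error is so small, our lower bound concerns exact simulation and does not indicate a noticeable privacy weakness of the discrete Gaussian.

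For Laplace noise, Hillebrand et al. (2026) give an exact post-processing in the opposite direction, from the discrete mechanism to the continuous one.

**Privacy accounting for discrete noise.** Canonne et al. (2020) prove that the discrete Gaussian satisfies the Rényi bounds of the Gaussian with the same scale, and Su et al. (2026) compute its composed privacy profile numerically. Agarwal et al. (2021) analyze Skellam noise. Such direct analyses can be sharper for the guarantee they address. A post-processing relation transfers all guarantees at once (Blackwell, 1953).

**Randomness complexity.** Canonne, Su, and Vadhan (2025) and Ghentiyala et al. (2026) construct private mechanisms that use logarithmically many random bits. Kalinin and Pagh (2026) separate public from private randomness for post-processings of the Gaussian mechanism. We work in their model and also prescribe the output distribution.

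**Techniques.** Our perturbations adapt the example by which Stieltjes (1894) showed that the log-normal distribution is not determined by its moments. We also use the Gaussian operator of Stein (1972) and the functional representation of Li and El Gamal (2018).

## 2 Background

**Discrete Gaussian mechanism.** Let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2)$, viewed as an entire function. By Poisson summation,
$$\theta_s(z):=\sum_{j\in\mathbb Z}\phi_s(z-j)=\sum_{m\in\mathbb Z}e^{-2\pi^2s^2m^2}e^{2\pi imz}.\tag{1}$$
Write $\Theta=\theta_s(0)$ and $P_s(k)=\phi_s(k)/\Theta$. The discrete Gaussian mechanism adds independent noise from $P_s$ to each coordinate of $x\in\mathbb Z^d$. We assume $s\ge2$ throughout, so $1\le\Theta\le1+10^{-30}$.

**Post-processing.**

**Definition 1 (Exact rounding).** A *rounding rule* is a measurable map $K:\mathbb R\times\mathbb Z\to[0,1]$ with $\sum_jK(y,j)=1$ for all $y$. It is *$(\sigma,s)$-exact on* $S\subseteq\mathbb Z$ if
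$$\int K(y,j)\,\phi_\sigma(y-x)\,dy=P_s(j-x)\qquad\text{for all }x\in S,\ j\in\mathbb Z.\tag{2}$$
Let $\sigma_*(s)$ be the supremum of the $\sigma$ for which some rule is exact on $\mathbb Z$.

If a rule exists for $\sigma$, then one exists for every smaller value, since the rule may first add Gaussian noise.

The threshold is the same in every dimension. A one-dimensional rule can be applied to each coordinate. Conversely, a joint rule in dimension $d$ gives a one-dimensional rule: fill the other coordinates with fresh $\mathcal N(0,\sigma^2)$ samples and keep the first output.

**Randomness complexity.** For a mechanism $\mathcal M_U$ with public randomness $U$, the *private entropy* is $\sup_x\mathbb E_U[H(\mathcal M_U(x))]$, measured in bits.

**Notation.** For $\sigma<s$, put
$$r^2=s^2-\sigma^2,\qquad \tau=\frac{r\sigma}{s},\qquad N=\frac{s^2}{2r^2}.$$
Completing the square gives
$$\phi_r(u)\,\phi_\sigma(u-k)=\phi_s(k)\,\phi_\tau\!\left(u-\frac{k}{2N}\right).\tag{3}$$

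## 3 Exact Rounding to the Discrete Gaussian

**Theorem 1.** *For every $s\ge2$, a rule that is $(\sigma,s)$-exact on $\mathbb Z$ exists if $\sigma^2\le\frac34s^2-\frac1{15}$ and does not exist if $\sigma^2\ge\frac34s^2$. Moreover, as $s\to\infty$,*
$$\sigma_*(s)^2=\tfrac34s^2-\kappa_*+o(1),\qquad\kappa_*=\frac{\ln(2+\sqrt3)}{8\pi^2}\approx0.0167.$$

Consider any algorithm that answers integer-valued queries with discrete Gaussian noise, possibly adaptively and on subsampled or shuffled data. By Theorem 1, we may replace each answer by a rounded Gaussian answer without changing the distribution of the transcript. The rule appears only in the analysis, so the implementation does not change.

**Conceptual description.** By (3), the weights $\phi_r(y-j)/\Theta$ satisfy (2). They are not a rounding rule, because their sum $\theta_r(y)/\Theta$ has a small ripple, mainly at frequency $1$. We therefore look for a rule of the form
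$$K(y,j)=\frac{\phi_r(y-j)\,h(y-j)}{\Theta},\qquad h\ge0.\tag{4}$$
Condition (2) now says that $h*\phi_\tau$ equals $1$ on a grid of spacing $1/(2N)$. This essentially fixes $h$ below the Nyquist frequency $N$ and leaves it free above.

The window $\phi_r$ lets each frequency of $h$ leak into its neighbors. The ripple is the leakage from frequency $0$ to frequency $1$, and we must cancel it with leakage from frequency $N$ or higher. Since $h\ge0$ bounds the available amplitude, $N$ must be at least as close to $1$ as $0$ is. This suggests the condition $N\le2$, which is $\sigma^2\le\frac34s^2$.

**Construction.** The next two lemmas give the existence claims of Theorem 1. They are proved in Appendix A.

**Lemma 2.** *Let $\sigma^2=\frac34s^2-\kappa$ with $\frac1{15}\le\kappa\le\frac{s^2}{44}$. There is a rule of the form (4) that is exact on $\mathbb Z$ and has $\|h-1\|_\infty\le105\,e^{-72\kappa}$.*

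**Lemma 3.** *Fix $\kappa>\kappa_*$. For all sufficiently large $s$, there is a rule that is exact on $\mathbb Z$ with $\sigma^2=\frac34s^2-\kappa$.*

**Lower bound.** The converse covers all rules, including those that are not translation invariant.

**Lemma 4.** *Suppose a rule is $(\sigma,s)$-exact on $\mathbb Z$, where $\sigma<s$ and $R:=\sigma^2/r^2>1$. Then*
$$\frac2\Theta-1\le e^{\pi^2s^2(3-R)/2}\left(e^{1/(8Rs^2)}+e^{-\pi^2Rs^2/2}\right)\tan\frac{\pi}{4R}.\tag{5}$$

The proof, in Appendix B, continues the output probabilities analytically to the imaginary input $i\pi s^2$. There the probabilities of any rounding rule still sum to $1$, while the discrete Gaussian formula sums to about $2$. The Schwarz lemma limits how far apart the two can be.

*Proof of Theorem 1.* At $\sigma^2=\frac34s^2$ we have $R=3$. Since $\tan\frac\pi{12}=2-\sqrt3$, the right side of (5) is below $0.28$, while the left side exceeds $0.99$. So no rule exists at this or any larger $\sigma$.

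For $\sigma^2=\frac34s^2-\kappa$ with $\kappa$ fixed, we have $3-R=4\kappa/r^2$. As $s\to\infty$, the two sides of (5) tend to $1$ and $e^{8\pi^2\kappa}(2-\sqrt3)$. Hence (5) fails for large $s$ whenever $\kappa<\kappa_*$. Lemmas 2 and 3 give the remaining claims. ∎

**Finite input sets.** A privacy analysis may involve only a few values of each coordinate. For example, a subsampled count over a group of $k$ people takes $k+1$ values. Let $\sigma_n(s)$ be the supremum of the $\sigma$ such that every set of $n$ integers admits an exact rule.

**Theorem 5.** *For all $n\ge3$ and $s\ge2$,*
$$\frac{\min\{n,s^2\}}{20000}\le s^2-\sigma_n(s)^2\le\min\left\{\frac{n+2}8,\ \frac{s^2}4+\frac1{15}\right\}.$$

The upper bound does not depend on how far apart the inputs are. The lower bound uses consecutive inputs, so a counting query on $s^2$ people already loses a constant fraction of the variance. The proof is in Appendix C.

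**Randomness complexity.** Let $H^*(d,\sigma,s)$ be the infimum of the private entropy over mechanisms $\mathcal M_U:\mathbb Z^d\to\mathbb Z^d$ with two properties:

1. For every fixed $U$, the mechanism is a post-processing of the Gaussian mechanism with scale $\sigma$.
2. Averaged over $U$, it is exactly the discrete Gaussian mechanism with scale $s$.

An adversary who sees $U$ then learns no more than from the Gaussian mechanism with scale $\sigma$.

**Theorem 6.** *Fix $\vartheta\in(0,\frac34)$ and let $\sigma^2=\vartheta s^2$. For all sufficiently large $s$ and all $d$,*
$$H^*(d,\sigma,s)=d\left(\frac12\log_2\frac1{1-\vartheta}+O_\vartheta(1/s)\right)+O(\log 2d).$$
*For $\vartheta\ge\frac34$, no such mechanism exists.*

The rate tends to one bit per coordinate as $\vartheta\uparrow\frac34$, and no additional randomness reaches a larger $\vartheta$. Sampling the discrete Gaussian directly takes about $\log_2s+2$ bits per coordinate. The proof is in Appendix D. Its construction rounds all coordinates jointly, and we make no claim about running time.

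**Divisible noise.** In secure aggregation it is convenient to use integer noise that splits into any number of i.i.d. integer shares. Such noise is compound Poisson with integer jumps. Appendix E shows that it needs a variance factor of at least about $\pi^2/4\approx2.47$, compared with $4/3$ for the discrete Gaussian.

**Proposition 7.** *Let $Z$ be compound Poisson with integer jumps and variance $V$. If the mechanism $x\mapsto x+Z$ on $\mathbb Z$ is a post-processing of the Gaussian mechanism with $\sigma\ge1$, then $V\ge\frac{\pi^2}4\sigma^2-\frac12$.*

## 4 Conclusion and Future Directions

On integer inputs, the discrete Gaussian mechanism shares two advantages of the dithered Gaussian mechanism. It inherits Gaussian privacy by post-processing, and it can be produced with constant private entropy per coordinate. The price is a factor of $4/3$ in variance, and this factor is optimal.

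We do not know the threshold for general lattices, the sharp constant in Theorem 5, or whether any divisible noise attains Proposition 7. An efficient sampler with the rate of Theorem 6 would also be of interest.

## A Construction of the Rounding Rule

Let $\sigma^2=\frac34s^2-\kappa$ with $0\le\kappa\le s^2/44$. Put $\lambda=2\pi^2r^2$ and $q(x)=e^{-\lambda x^2}$. Then
$$\lambda\ge2\pi^2,\qquad N=2-\frac{4\pi^2\kappa}{\lambda}\in\left[\frac{11}6,2\right],\qquad\frac{q(1)}{q(N-1)}=e^{-4\pi^2N\kappa}.\tag{6}$$

**Invisible perturbations.** Call a bounded, continuous, even function $g$ *invisible* if $(g*\phi_\tau)(k/2N)=0$ for all $k\in\mathbb Z$. These functions form a linear space that is closed under uniform limits. For $t\ge0$, the function
$$g_t(u)=\cos\big(2\pi(N+t)u\big)-e^{-2\lambda(2N-1)t}\cos\big(2\pi(N-t)u\big)$$
is invisible. Indeed, the two cosines agree on the grid. Convolution with $\phi_\tau$ multiplies them by $e^{-2\pi^2\tau^2(N\pm t)^2}$, and $8\pi^2\tau^2N=2\lambda(2N-1)$.

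**The ripple.** For $m\ge1$, define
$$c_m(h)=2\int\phi_r(u)h(u)\cos(2\pi mu)\,du.$$
For even $h$, these are the nonconstant Fourier coefficients of $\sum_j\phi_r(y-j)h(y-j)$.

It suffices to find $h\ge0$ such that $h-1$ is invisible and $c(h)=0$. In that case (4) satisfies (2) by (3), and $\sum_jK(y,j)$ is constant. Summing (2) over $j$ shows that the constant is $1$.

We have
$$c_m(\cos2\pi\nu u)=q(\nu-m)+q(\nu+m),\qquad\sum_{m\in\mathbb Z}q(\nu-m)\le\sum_{m\in\mathbb Z}q(m)\le1+10^{-8},\tag{7}$$
where the first inequality follows from Poisson summation. For all $t\ge0$,
$$\left|\frac{c_1(g_t)}{q(N-1)}-e^{-2\lambda(N-1)t-\lambda t^2}\left(1-e^{-2\lambda t}\right)\right|\le e^{-7\lambda}.\tag{8}$$
To see this, expand $c_1(g_t)$ by (7). The two terms containing $q(N-1\pm t)$ give the main expression. The other two have opposite signs, and each has size at most $q(N+1)e^{\lambda(2-N)^2}\le e^{-7\lambda}q(N-1)$.

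We measure sequences in the norm
$$\|\mathbf c\|=\frac{10|\mathbf c_1|}{q(N-1)}+\sum_{m\ge2}|\mathbf c_m|.$$

**Lemma 8.** *For every real sequence $\mathbf c$ with $\|\mathbf c\|<\infty$, there is an invisible $g$ with $c(g)=\mathbf c$ and $\|g\|_\infty\le5\|\mathbf c\|$.*

*Proof.* Take $t_1=1/(2\lambda)$ and $t_k=k-N+2/\lambda$ for $k\ge2$. Define an infinite matrix by
$$W_{1k}=\frac{10\,c_1(g_{t_k})}{q(N-1)},\qquad W_{mk}=c_m(g_{t_k})\quad(m\ge2).$$

*Column $1$.* By (8),
$$W_{11}\ge10e^{-1-1/(4\lambda)}(1-e^{-1})-10e^{-7\lambda}\ge2.2.$$
By (7), $\sum_{m\ge2}|W_{m1}|\le(1+e^{-8/3})(1+10^{-8})\le1.1$.

*Column $k\ge2$.* Since $t_k\ge2/\lambda$, (8) gives $|W_{1k}|\le10e^{-10/3}+10e^{-7\lambda}\le0.36$. The first cosine of $g_{t_k}$ has frequency $k+2/\lambda$. It contributes at least $e^{-4/\lambda}\ge0.816$ to row $k$. To the other rows $m\ge2$ it contributes at most $2\sum_{l\ge1}q(l-0.11)\le10^{-6}$ in total. The second cosine has amplitude at most $e^{-32/3}<10^{-4}$. Hence $W_{kk}\ge0.8$ and $\sum_{m\ne k}|W_{mk}|\le0.37$.

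Thus $W=(I+E)D$, where $D$ is diagonal with entries at least $0.8$ and $\|E\|_{\ell_1\to\ell_1}\le\frac12$. By the Neumann series, $W$ is invertible on $\ell_1$ with $\|W^{-1}\|\le2.5$. Set
$$a=W^{-1}\big(10\mathbf c_1/q(N-1),\,\mathbf c_2,\,\mathbf c_3,\dots\big),\qquad g=\sum_ka_kg_{t_k}.$$
Since $\|g_t\|_\infty\le2$, this $g$ has the required properties. ∎

*Proof of Lemma 2.* We have $c_m(1)=2q(m)$, so (6) gives
$$\|c(1)\|\le21\,\frac{q(1)}{q(N-1)}\le21e^{-72\kappa}.$$
Apply Lemma 8 to $-c(1)$ and put $h=1+g$. Then $c(h)=0$, and $\|g\|_\infty\le105e^{-72\kappa}<1$ for $\kappa\ge\frac1{15}$. ∎

*Proof of Lemma 3.* Let $\rho=e^{-8\pi^2\kappa}$, so that $\rho<\tan\frac\pi{12}$.

**Step 1: an envelope.** Call a finite sum $A(v)=\sum_ba_be^{ibv}$ *admissible* if its frequencies and coefficients are real and $a_{-b}=-e^{-3b}a_b$. For real frequencies, the conditions on the coefficients are equivalent to
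$$A(-\bar v)=\overline{A(v)},\qquad A(3i-v)=-A(v).\tag{9}$$
We construct an admissible $A$ with
$$\alpha:=\sup_{\mathbb R}|A|<1,\qquad A(0)=0,\qquad A(i)=-\rho.\tag{10}$$

For small $\epsilon>0$, let
$$\mu_\epsilon(v)=\frac{v}{(v+i\epsilon)(1-i\epsilon v)},\qquad A_\epsilon(v)=\tan\!\Big(\frac\pi6\big(-iv-\tfrac32\big)\Big)\,\mu_\epsilon(v)\,\mu_\epsilon(3i-v).$$
All three factors have modulus at most $1$ on the strip $0\le\operatorname{Im}v\le3$. The function $A_\epsilon$ satisfies (9) and vanishes at $0$. It is analytic and $O(|v|^{-2})$ on a slightly wider strip. Also, $A_\epsilon(i)\to-\tan\frac\pi{12}$ as $\epsilon\to0$.

The periodization $\sum_{n\in\mathbb Z}A_\epsilon(v+nL)$ still satisfies (9). As $L\to\infty$, its supremum on $\mathbb R$ is at most $1+o(1)$, and its values at $0$ and $i$ tend to those of $A_\epsilon$. Its symmetric Fourier partial sums are admissible and converge uniformly on the strip. Subtracting a small real multiple of $e^{iv}-e^{-3}e^{-iv}$ from such a sum restores the zero at $0$.

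We obtain admissible sums that vanish at $0$, have supremum at most $1+o(1)$, and take the real value $-\tan\frac\pi{12}+o(1)$ at $i$. Rescaling gives (10). The function $A$ does not depend on $s$.

**Step 2: a positive approximate solution.** Choose $J$ so that
$$\eta:=\frac{1-\alpha}{1+\alpha}-\frac{2\alpha^{J+1}}{1-\alpha}>0.$$
Let $\zeta(u)=e^{2\pi iNu}A(\pi u/\lambda)$, and write $A^k=\sum_ba^{(k)}_be^{ibv}$. Comparison with $\operatorname{Re}\frac{1+\zeta}{1-\zeta}\ge\frac{1-\alpha}{1+\alpha}$ gives
$$\tilde h:=1+2\operatorname{Re}\sum_{k=1}^J\zeta^k=1+2\sum_{k=1}^J\sum_ba_b^{(k)}\cos\Big(2\pi\big(kN+\tfrac b{2\lambda}\big)u\Big)\ge\eta.$$
For large $s$, define
$$h_0=1+2\sum_{b>0}a_b\,g_{b/(2\lambda)}+2\sum_{k=2}^J\sum_ba^{(k)}_b\,g_{(k-1)N+b/(2\lambda)}.$$
Then $h_0-1$ is invisible.

As $s\to\infty$, we have $\lambda\to\infty$ and $N=2-O(1/\lambda)$. By admissibility, $h_0-\tilde h$ is a sum of a fixed number of cosines whose amplitudes tend to $0$. Therefore $h_0\ge\eta-o(1)$.

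**Step 3: removing the remaining ripple.** By (6), (8) and (10),
$$\frac{c_1(h_0)}{q(N-1)}\longrightarrow2\rho+2\sum_{b>0}a_b\big(e^{-b}-e^{-2b}\big)=2\rho+2A(i)=0.$$
Each frequency $kN+b/(2\lambda)$ equals $2k+O(1/\lambda)$. By (7), the vector $(c_m)_{m\ge2}$ of the corresponding cosine tends in $\ell_1$ to the unit vector $\mathbf e_{2k}$. Hence $(c_m(h_0))_{m\ge2}$ tends in $\ell_1$ to $2\sum_{k=1}^JA(0)^k\mathbf e_{2k}=0$.

So $\|c(h_0)\|\to0$. Lemma 8 gives an invisible $g$ with $c(h_0+g)=0$ and $\|g\|_\infty\to0$. For large $s$, the function $h=h_0+g$ is nonnegative and defines an exact rule. ∎

## B Lower Bound

For any rounding rule and $\sigma<s$, define the entire functions
$$f_j(z)=\int K(y,j)\,\phi_\sigma(y-z)\,dy,\qquad\Psi_j(z)=\frac{\Theta f_j(z)}{\phi_s(z-j)}.$$
Exactness at an integer $x$ says that $\Psi_j(x)=1$ for all $j$. Since $\int\phi_\sigma(y-z)\,dy=1$ for every complex $z$, Fubini's theorem gives
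$$\sum_j\phi_s(z-j)\,\Psi_j(z)=\Theta\qquad(z\in\mathbb C).\tag{11}$$
Let $\beta=\sigma^{-2}-s^{-2}$. Expanding the squares shows that, for a constant $C_j>0$,
$$e^{\beta z^2/2}\,\Psi_j(z)=C_j\int e^{z(y/\sigma^2-j/s^2)}K(y,j)\,\phi_\sigma(y)\,dy.\tag{12}$$
This is the Laplace transform of a nonnegative measure.

*Proof of Lemma 4.* Here $\beta=1/(Rs^2)$. By (12), the function $\ln\Psi_j(a)+\beta a^2/2$ is convex on $\mathbb R$. Since $\Psi_j=1$ on $\mathbb Z$, interpolation between consecutive integers gives $\Psi_j(a)\le e^{\beta/8}$. Taking absolute values in (12) then gives
$$|\Psi_j(a+ib)|\le e^{\beta b^2/2}\,\Psi_j(a)\le e^{\beta/8+\beta b^2/2}.$$

The function
$$Q_j(z)=\frac{\Psi_j(z)-1}{\sin\pi z}$$
is entire and real on $\mathbb R$. Put $b_0=\pi Rs^2$. On the lines $\operatorname{Re}z\in\mathbb Z+\frac12$ we have $|\sin\pi z|\ge1$. On the lines $\operatorname{Im}z=\pm b_0$ we have $|\sin\pi z|\ge\sinh\pi b_0$. The maximum principle on rectangles shows that $Q_j$ is bounded on the strip $|\operatorname{Im}z|\le b_0$. By the three lines theorem, on this strip
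$$|Q_j|\le\Lambda:=\frac{e^{\beta/8+\pi^2Rs^2/2}+1}{\sinh(\pi^2Rs^2)}.$$

Let $z_0=i\pi s^2$, which lies inside the strip because $R>1$. The odd part of $Q_j$ vanishes at $0$, is bounded by $\Lambda$, and equals $i\operatorname{Im}Q_j(z_0)$ at $z_0$. The map $z\mapsto\tanh(\pi z/4b_0)$ takes the open strip conformally onto the unit disc. The Schwarz lemma therefore gives
$$|\operatorname{Im}Q_j(z_0)|\le\Lambda\tan\frac\pi{4R}.\tag{13}$$

The numbers $\phi_s(z_0-j)=(-1)^je^{\pi^2s^2/2}\phi_s(j)$ are real. By (1), their sum is
$$\theta_s(z_0)=\sum_me^{-2\pi^2s^2m(m+1)}\ge2.$$
Substitute $\Psi_j(z_0)=1+i\sinh(\pi^2s^2)Q_j(z_0)$ into (11) and take real parts. With (13), this gives
$$2-\Theta\le\sinh(\pi^2s^2)\sum_j\phi_s(z_0-j)\operatorname{Im}Q_j(z_0)\le\sinh(\pi^2s^2)\,\Theta\,e^{\pi^2s^2/2}\,\Lambda\tan\frac\pi{4R}.$$
Divide by $\Theta$ and use $\sinh a/\sinh b\le e^{a-b}$ for $0<a\le b$ to obtain (5). ∎

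## C Finite Input Sets

*Proof of Theorem 5.*

**Upper bound.** By Theorem 1, it suffices to construct a rule for $|S|=n$ when $r^2=p/8<s^2$, where $p=n+2$.

The entire function $F=\Theta-\theta_s$ vanishes on $\mathbb Z$. So for each $T\subseteq S$, the function
$$F_T(z)=F(z)\prod_{x\in T}\frac{\sigma^2}{x-z}$$
is entire and bounded on horizontal strips. We have $|F_T|\le|F|$ where $|\operatorname{Im}z|\ge\sigma^2$. Using (1), and the three lines theorem on the remaining strip, we get
$$|F_T(a+ib)|\le4\sum_{m\ge1}e^{-2\pi^2s^2m^2}\big(\cosh2\pi mb+\cosh2\pi m\sigma^2\big).\tag{14}$$

Define $G_T(y)=\int F_T(y+ib)\,\phi_\sigma(b)\,db$. The right side of (14) is $O(e^{b^2/2s^2})$ and $\sigma<s$. Cauchy's estimates therefore justify differentiating under the integral and integrating by parts. Each $G_T$ is real and smooth, and (1) and (14) give
$$G_\emptyset=\Theta-\theta_r,\qquad|G_T|\le8\sum_{m\ge1}e^{-2\pi^2r^2m^2}\le9e^{-2\pi^2r^2}.$$

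Consider the Stein operators $D_x=\frac{d}{dy}-\frac{y-x}{\sigma^2}$. They commute, since they differ by constants. Integration by parts gives $\int bF_T(y+ib)\phi_\sigma(b)\,db=i\sigma^2G_T'(y)$. It follows that $D_xG_T=G_{T\setminus\{x\}}$ for $x\in T$.

Let $B$ be the density of a sum of $p$ independent uniform variables on $(-\frac12,\frac12)$. It is $C^n$ and supported on $[-p/2,p/2]$, and its translates $B_j=B(\cdot-j)$ sum to $1$. For $k\le n$ we have $|B^{(k)}|\le2^k$, because $B^{(k)}$ is a $k$-fold difference of a density bounded by $1$. By the product rule,
$$E_j:=\Big(\prod_{x\in S}D_x\Big)(G_SB_j)=\sum_{T\subseteq S}G_T\,B_j^{(|T|)}.$$
We claim that $K(y,j)=\big(\phi_r(y-j)+E_j(y)\big)/\Theta$ is an exact rule on $S$.

- *Normalization.* We have $\sum_jE_j=G_\emptyset=\Theta-\theta_r$, so $\sum_jK(y,j)=1$.
- *Exactness.* For $x\in S$, write $E_j=D_xw$, where $w$ is $C^1$ with compact support. Then $E_j(y)\phi_\sigma(y-x)$ is the derivative of $w(y)\phi_\sigma(y-x)$ and integrates to $0$. So (2) follows from (3).
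- *Positivity.* We have $|E_j|\le3^n\cdot9e^{-2\pi^2r^2}=(3e^{-\pi^2/4})^p\le0.7^pe^{-p}$. On the support of $E_j$, we have $\phi_r(y-j)\ge\phi_r(p/2)\ge e^{-p}/\sqrt p$, which is larger.

**Lower bound.** Let $M$ be the largest even integer with $M\le\min\{n-1,s^2\}$. Then $M\ge2$ and $M\ge\frac12\min\{n,s^2\}$. It suffices to exclude a rule that is exact on $\{0,\dots,M\}$ with $r^2=\epsilon M$, where $\epsilon=10^{-4}$. Suppose there is one. In the notation of Appendix B, $\beta\le2\epsilon M/s^4$.

By (12) and $\Psi_j(0)=1$, there are positive random variables $X_j$ with $\mathbb EX_j^z=e^{\beta z^2/2}\Psi_j(z)$. Their first $M$ moments agree with those of $X=e^{\sqrt\beta\omega}$, where $\omega\sim\mathcal N(0,1)$.

Take $z=1+2\pi is^2$. The Taylor remainder of $x^z$ at $x=1$, after degree $M-1$, is
$$M\binom zM(x-1)^M\int_0^1(1-v)^{M-1}(1-v+vx)^{z-M}\,dv.$$
For $x>0$ the integrand has modulus at most $1$, since $\operatorname{Re}z=1$. Comparing $\mathbb EX_j^z$ with $\mathbb EX^z=e^{\beta z^2/2}$ gives
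$$|\Psi_j(z)-1|\le2M\,\big|e^{-\beta z^2/2}\big|\,\left|\binom zM\right|\,\mathbb E(X-1)^M.$$
Here $|e^{-\beta z^2/2}|\le e^{4\pi^2\epsilon M}$, and
$$\left|\binom zM\right|\le\left(\frac{e(2\pi s^2+M)}M\right)^M\le\left(\frac{20s^2}M\right)^M.$$
Next, $|X-1|\le\sqrt\beta|\omega|e^{\sqrt\beta|\omega|}$ and $\mathbb E\omega^{2M}\le M^M$. The Cauchy–Schwarz inequality gives
$$\mathbb E(X-1)^M\le\sqrt2\,(\beta M)^{M/2}e^{\beta M^2}\le\sqrt2\left(\frac{\sqrt{2\epsilon}\,M}{s^2}\right)^Me^{2\epsilon M}.$$
Together, these bounds give $|\Psi_j(z)-1|\le2\sqrt2\,M\,(0.285)^M<\frac12$ for every $j$.

But $\phi_s(z-j)=e^{2\pi^2s^2}\phi_s(1-j)$ is positive. The real part of (11) then gives $\Theta\ge\frac12e^{2\pi^2s^2}\Theta$, a contradiction. ∎

## D Randomness Complexity

*Proof of Theorem 6.* Averaging over $U$ gives an exact rounding rule, so Theorem 1 excludes $\vartheta\ge\frac34$. Now let $\vartheta<\frac34$. Fix an input $x$, let $Y\sim\mathcal N(x,\sigma^2I_d)$, and let $Z$ be the output.

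**Lower bound.** The coordinates of $Y$ are independent Gaussians, and $Y$ is independent of $U$. Hence
$$H(Z\mid U)\ge I(Y;Z\mid U)\ge I(Y;Z)\ge\sum_iI(Y_i;Z_i)\ge-\frac12\sum_i\log_2(1-\varrho_i^2),$$
where $\varrho_i$ is the correlation of $Y_i$ and $Z_i$.

Put $\omega=(Y_i-x_i)/\sigma$ and $\Delta=Z_i-x_i$. Then $\mathbb E\Delta=0$, and $\mathbb E\Delta^2\le s^2$ by Canonne et al. (2020, Corollary 17). The likelihood ratio for increasing $x_i$ by one is $L=e^{\omega/\sigma-1/(2\sigma^2)}$, so exactness at that input gives $\mathbb E[\Delta L]=1$. For $\sigma\ge1$,
$$\mathbb E(L-1-\omega/\sigma)^2=e^{1/\sigma^2}-1-\sigma^{-2}\le\sigma^{-4}.$$
The Cauchy–Schwarz inequality gives $\mathbb E[\Delta\omega]\ge\sigma-s/\sigma$. Thus $\varrho_i\ge\sqrt\vartheta-1/\sigma$, which proves the lower bound.

**Upper bound.** For large $s$, add Gaussian noise to raise the variance to $\frac34s^2-s$, and then apply Lemma 2 with $\kappa=s$. The combined rule $K$ is exact. It is within a factor $1\pm\epsilon$ of $\phi_r(y-j)/\Theta$, where $r^2=(1-\vartheta)s^2$ and $\epsilon=105e^{-72s}$.

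By (3), the conditional density of $Y_i$ given $Z_i$ is within the same factor of a Gaussian density with variance $\tau^2$. Its differential entropy is therefore at least $\frac12\log_2(2\pi e\tau^2)-O(\epsilon)$. For the product rule $K^{\otimes d}$, we obtain
$$I:=I(Y;Z)\le d\Big(\log_2\frac\sigma\tau+O(\epsilon)\Big)=d\Big(\frac12\log_2\frac1{1-\vartheta}+O(\epsilon)\Big).$$

Let the public randomness $U=(U_j)_{j\in\mathbb Z^d}$ consist of independent exponential variables of mean $1$, and output
$$Z=\arg\min_j\frac{U_j}{K^{\otimes d}(Y,j)}.$$
On the null event that there is no unique minimizer, output $0$. For fixed $U$, this is a function of $Y$ alone. Averaged over $U$, it applies the rule $K^{\otimes d}$.

To bound its entropy, we use the following result of Li and El Gamal (2018, Theorem 1 and Definition 1). Let $\Pi=(T_l,\tilde Z_l)_l$ be a rate-one Poisson process on $(0,\infty)$ whose marks are drawn independently from the output marginal $P$. If $Z$ is the mark that minimizes $T_lP(\tilde Z_l)/K^{\otimes d}(Y,\tilde Z_l)$, then
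$$H(Z\mid\Pi)\le I+\log_2(I+1)+4.$$
As in their Remark 1, this choice depends on $\Pi$ only through the variables $U_j=P(j)\min\{T_l:\tilde Z_l=j\}$. These are independent exponentials of mean $1$, and in terms of them the choice is the one above. So the same bound holds for $H(Z\mid U)$ at every input $x$. ∎

## E Divisible Noise

*Proof of Proposition 7.* Let $\nu$ be the jump intensity of $Z$, so that $V=\sum_kk^2\nu(k)$. Then
$$\chi:=\mathbb E(-1)^Z=\exp\Big(-2\sum_{k\text{ odd}}\nu(k)\Big)\ge e^{-2V}.$$
Let $K$ be the post-processing, and put $w(y)=\sum_j(-1)^jK(y,j)$. Then $|w|\le1$ and $(w*\phi_\sigma)(x)=(-1)^x\chi$ for all $x\in\mathbb Z$. Multiplying by $(-1)^x$ and summing over $x=1,\dots,L$ gives
$$L\chi\le\int\Big|\sum_{x=1}^L(-1)^x\phi_\sigma(y-x)\Big|\,dy\le L\sup_y\Big|\sum_{x\in\mathbb Z}(-1)^x\phi_\sigma(y-x)\Big|+O_\sigma(1).$$
The last term accounts for the Gaussian tails that cross the ends of $[\frac12,L+\frac12]$. By Poisson summation, the supremum is at most $\sum_{k\text{ odd}}e^{-\pi^2\sigma^2k^2/2}\le e^{1-\pi^2\sigma^2/2}$. Letting $L\to\infty$ gives $e^{-2V}\le e^{1-\pi^2\sigma^2/2}$, which is the claim. ∎
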